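# STAIR: Matching Full-Matrix Adagrad's Regret Bound in Subquadratic Time and Memory for Low-Rank or Sparse Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Shampoo and CASPR replace the $d\times d$ statistic of full-matrix Adagrad by one small statistic per axis. For gradients of rank $r$, their preconditioners are bounded by the full-matrix one on one side only. We show that low rank is enough to recover the full-matrix guarantee itself. Our randomized method, STored grAdients and Inverse Roots (STAIR), attains the comparator-dependent regret bound of dual-averaging full-matrix Adagrad up to a factor $1+\epsilon$. This holds in unconstrained online convex optimization with bounded, adaptively chosen gradients. For an $n\times n$ parameter with $d=n^2$ and a polynomial horizon, STAIR uses $\tilde O(rd^{3/2})$ words and, with fast matrix multiplication, $O(rd^{1.69})$ amortized operations per round. For $s$-sparse gradients both costs are $sd^{1+o(1)}$. Costs are counted in exact arithmetic. The same memory holds a two-sided $(1\pm\epsilon)$ Loewner approximation of the damped full-matrix preconditioner, and we prove that any constant-factor approximation of this kind needs $\Omega(rd^{3/2})$ bits. For smooth stochastic convex problems, a variant needs low rank only of the per-example gradients.

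## 1 Introduction

Full-matrix Adagrad (Duchi et al., 2011) preconditions with the inverse square root of $H_t=\sum_{i\le t}g_ig_i^\top$, where $g_i\in\mathbb R^d$ are the gradients. Suppose $\|g_t\|\le G$, and let $S_t=\sum_{i\le t}g_i$. The dual-averaging form plays $w_{t+1}=-\eta(H_t+G^2I)^{-1/2}S_t$. Its regret against every comparator $u$ is at most

$$\mathcal B_T(u):=\frac1{2\eta}\,u^\top(H_T+G^2I)^{1/2}u+\eta\operatorname{tr}H_T^{1/2}. \tag{1}$$

The first term is what makes the method attractive: a comparator is cheap if it lies where the gradients are small, whatever the basis. The price is $d^2$ memory and at least $d^2$ time per round.

Duvvuri et al. (2024) ask for a substitute for $H_t$ that is quick to invert, small, and accurate. For an $m\times n$ parameter their method, CASPR, combines the row and column statistics through a Kronecker sum. If all gradients have rank at most $r$, the CASPR preconditioner lies above that of Shampoo (Gupta et al., 2018) and below $\sqrt r$ times that of full-matrix Adagrad. There is no reverse inequality, and (1) does not follow. This leaves open whether the three requirements can be met together when $r$ is small.

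We show that they can, by keeping $\tilde O(d)$ reweighted gradients in factored form. The difficulty is the inverse root. The conjugate gradient method can need $d$ passes over the stored gradients, while we can afford about one pass per round.

Our solution writes the inverse root as a positive combination of resolvents $(H_t+\sigma^2I)^{-1}$. Put $\Phi=\operatorname{tr}H_t^{1/2}$. The resolvent at scale $\sigma$ can be applied in about $1+\Phi/(d\sigma)$ passes. Its weight in the combination is at most $\sigma$. Unless the statistic changes abruptly, it can therefore be left stale for about $\Phi/(d\sigma)$ rounds at little cost in regret. The two quantities match at every scale.

**Contributions**: Theorem 4.1 attains $(1+\epsilon)\mathcal B_T(u)$ with high probability, for unconstrained problems with $G$ and $T$ known. The table gives the costs for fixed $\epsilon$ and polynomial $T$, omitting factors $d^{o(1)}$. Here $\omega$ is an exponent for matrix multiplication.

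| Method and gradient class | Memory | Amortized time per round |
|---|---|---|
| Full-matrix Adagrad | $d^2$ | at least $d^2$ |
| STAIR, $n\times n$ of rank $r$ | $rd^{3/2}$ | $rd^{(\omega+1)/2}$ |
| STAIR, several $n\times n$ layers jointly, each of rank one | $d^2/n$ | $d^2/n^{3-\omega}$ |
| STAIR, $s$-sparse | $sd$ | $sd$ |

The exponent $(\omega+1)/2$ can be taken below $1.69$ (Alman et al., 2025). A recent preprint (OpenAI, 2026) lowers it to any number above $13/8$.

Theorem 3.6 gives a two-sided Loewner approximation of the damped full-matrix preconditioner in the same memory. Theorem 3.7 gives a matching lower bound, in bits, for that task. Corollary 4.2 treats smooth stochastic problems whose minibatch gradients may have full rank.

**Notation and Standard Matrix Identities.** We write $\preceq$ for the Loewner order and $\Phi_t=\operatorname{tr}H_t^{1/2}$. The square root preserves this order and inversion reverses it. We use

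$$\sqrt{\operatorname{tr}H_t}\le\Phi_t\le\sqrt{d\operatorname{tr}H_t},\qquad \Phi_t\le\textstyle\sum_{i\le t}\|g_i\|.$$

Time counts exact real operations and random draws, and memory counts real words. The accuracy is $\epsilon\in(0,1/10]$, the failure probability is $\delta$, and the damping is $\sigma$. With $D=2dT(1+G/\sigma)/(\epsilon\delta)$, the symbol $\tilde O$ hides factors $\mathrm{poly}(1/\epsilon,\log D)$. The symbol $O^*$ also hides a factor $\exp O(\sqrt{\log D\log\log D})=D^{o(1)}$. Finally, $\omega\in(2,3]$ is any exponent attained by a recursive bilinear algorithm for square matrix multiplication. Such algorithms use quadratic workspace.

## 2 Related Work

**Axes preconditioners.** Shampoo and CASPR use $O(m^2+n^2)$ memory. One-sided variants have better bounds on spectral-norm balls (Xie et al., 2025; Jiang et al., 2026). Those bounds are incomparable with (1), since they cannot exploit a low-variance subspace that the axes statistics do not reveal.

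**Sketched adaptive regularization.** Low-rank sketches give regret bounds with a term that depends on the discarded spectrum (Luo et al., 2016; Feinberg et al., 2023; Yang et al., 2026). Removing that term can require sketch rank $\Omega(d)$, even when each gradient is a rank-one matrix. The linear-time method of Cutkosky & Sarlós (2019) obtains full-matrix guarantees only on certain sequences. Agarwal et al. (2019) keep a window of past gradients, and Modoranu et al. (2024) compress such windows by sparsity or low rank. Calandriello et al. (2017) use leverage score sampling in a kernelized Newton step. We know of no earlier method that attains (1) in subquadratic time and memory for all bounded rank-one gradient sequences.

**Randomized linear algebra.** The closest result to Lemma 3.3 is that of Dereziński & Sidford (2025). They solve dense systems by recursive preconditioning, in time governed by an averaged condition number. We adapt their idea so that every level keeps the structure of the rows. The adaptation uses recursive Chebyshev iteration (Spielman & Teng, 2014), a chain of decreasing ridges (Kapralov et al., 2014), and sketched leverage scores (Spielman & Srivastava, 2011; Cohen et al., 2017).

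Lemma 3.4 is a monotone version of merge-and-reduce, whose robustness to adaptive inputs was noted by Braverman et al. (2021). Our refresh rule borrows the determinant argument of Abbasi-Yadkori et al. (2011) and the sketch switching of Ben-Eliezer et al. (2020). The main new step is to run the resolvents of Adagrad at different rates, balancing the cost of each against the regret caused by its staleness.

## 3 Stored-Gradient Based Preconditioner

We first isolate what is needed of the gradients.

**Definition 3.1.** Let $\mathcal G\subseteq\mathbb R^d$ be closed under scalar multiplication. It has *size $s$ and cost $c\ge s$* if its elements are given by $O(s)$ words and the following holds. For matrices $A,B$ with at most $j$ rows, all from $\mathcal G$:

1. $y\mapsto BA^\top y$ takes $O(cj)$ operations;
2. $y\mapsto A^\top y$ and $v\mapsto Av$ take $O(c(j+d))$ operations.

Both use $O(js+d)$ workspace.

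**Lemma 3.2** (gradient classes). *The $s$-sparse vectors have size and cost $s$. For $m\ge n$, the $m\times n$ matrices of rank at most $r$, in factored form, have size $rm$ and cost $rmn^{\omega-2}$. Sizes and costs add when gradients of several layers are concatenated.*

*Proof.* For sparse vectors, accumulate $A^\top y$ in a scratch array and afterwards clear the entries that were touched.

For matrices, stack the $k=jr$ factor pairs of $A$ into $U\in\mathbb R^{m\times k}$ and $V\in\mathbb R^{n\times k}$, and those of $B$ into $U',V'$. Let $Y$ be the diagonal matrix in which each entry of $y$ is repeated $r$ times. Property 1 asks for the diagonal of $U'^\top UYV^\top V'$, summed in groups of $r$.

- If $k\ge n$, form $UYV^\top$ and multiply it by $U'^\top$, using blocks of order $n$. Then take $k$ inner products. This costs $O(kmn^{\omega-2})$.
- If $k<n$, form $U'^\top U$ and $V'^\top V$ in $O(mk^{\omega-1})$ operations and take their entrywise product.

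Property 2 uses the products of the first case, with $k$ padded to at least $n$. For a concatenation, $BA^\top$ is a sum over the layers. $\square$

A rank-$r$ gradient given as a dense matrix can be factored in $O(rd)$ operations, which fits the budget of Theorem 4.1. The gradient of a fully connected layer on one input vector has rank one, and backpropagation provides its factors.

The next lemma bounds the cost of a resolvent by the trace that appears in (1).

**Lemma 3.3** (resolvent solver). *Let $A$ have $N$ rows from $\mathcal G$, let $H=A^\top A$, and let $\sigma>0$. Suppose $N$, $1/\theta$ and $\operatorname{tr}H/\sigma^2$ are at most $\mathrm{poly}(D)$. With probability $1-\delta$ one can build a symmetric operator $Z$ with*

$$(1-\theta)(H+\sigma^2I)^{-1}\preceq Z\preceq(1+\theta)(H+\sigma^2I)^{-1}.$$

*Building $Z$, or applying it to a vector, takes $O^*\big(c\,(N+d+\operatorname{tr}H^{1/2}/\sigma)\big)$ operations and $\tilde O(Ns+d)$ memory.*

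Regret analysis requires a statistic that never decreases, and ordinary resampling destroys this property. We preserve it by rounding every compression upward.

**Lemma 3.4** (monotone summary). *Let $g_1,\dots,g_T\in\mathcal G$ have norm at most $G$ and be chosen adaptively. Put $\kappa=TG^2/\sigma^2$. With probability $1-\delta$ one can maintain a matrix $A_t$ with $\tilde O(d)$ rows from $\mathcal G$ and a scalar $\nu_t\ge0$ such that $M_t=A_t^\top A_t+(\nu_t+\sigma^2)I$ satisfies $M_0=\sigma^2I$ and*

$$M_{t-1}+g_tg_t^\top\preceq M_t\preceq(1+\epsilon)(H_t+\sigma^2I)\quad\text{for all }t. \tag{2}$$

*The memory is $\tilde O(sd)$. The amortized time per gradient is $O^*\big(c\min\{d,\,1+\sqrt{\kappa/d}\}\big)$.*

**Lemma 3.5** (inverse root as a sum of resolvents). *Let $Q\ge1$, $z_0=0$, $z_k=\epsilon(1+\epsilon)^{k-1}$ for $k\ge1$, and $\alpha_k=\frac2\pi(z_k-z_{k-1})$. Let $J$ be the first index with $z_J\ge\sqrt Q/\epsilon$. Then $J=O(\epsilon^{-1}\log(Q/\epsilon))$ and*

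$$(1-3\epsilon)x^{-1/2}\le\sum_{k=1}^J\frac{\alpha_k}{x+z_k^2}\le x^{-1/2}\qquad(1\le x\le Q).$$

The proofs are in Appendix A.1. Together the lemmas give a two-sided approximation.

**Theorem 3.6** (STAIR preconditioner). *In the setting of Lemma 3.4, with probability $1-\delta$, a data structure of $\tilde O(sd)$ words provides at every time $t$ a symmetric operator $X_t$ with*

$$(1-\epsilon)(H_t+\sigma^2I)^{-1/2}\preceq X_t\preceq(1+\epsilon)(H_t+\sigma^2I)^{-1/2}.$$

*Inserting a gradient takes $O^*(cd)$ amortized operations. Building and applying $X_t$ takes $O^*(c(d+\Phi_t/\sigma))$ operations.*

With $\sigma=G$, the ratio $\Phi_t/\sigma$ can reach $\sqrt{dt}$. Applying $X_t$ in every round therefore becomes too expensive once $t\gg d$. Algorithm 1 avoids this growth by giving each resolvent its own clock. A resolvent is recomputed when enough rounds have passed to pay for its last computation. It is also recomputed when random probes show that the statistic has changed substantially.

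We state the algorithm for $G=\sigma=1$; otherwise divide the gradients by $G$. The nodes are those of Lemma 3.5 with $Q=4T$. The number of probes $h=\tilde O(1)$ and the budget $B=O^*(cd)$ are fixed in Appendix A.2.

---

**Algorithm 1** STAIR

1. Set $S_0=0$, start an empty summary, and call Refresh$(k,0)$ for $k=1,\dots,J$.
2. **for** $t=1,\dots,T$ **do**
3. &emsp;Play $w_t=-\eta\sum_k\alpha_kv_k$ and receive $g_t\in\partial f_t(w_t)$.
4. &emsp;Set $S_t=S_{t-1}+g_t$ and insert $g_t$ into the summary to obtain $M_t$.
5. &emsp;For each $k$, add $\frac8h\sum_{i\le h}\langle y_{k,i},g_t\rangle^2$ to $e_k$.
6. &emsp;If $t<T$, call Refresh$(k,t)$ for each $k$ with $e_k\ge1$ or $t=\mathrm{due}_k$.

**Refresh**$(k,t)$:

1. Build $Z\approx(M_t+z_k^2I)^{-1}$ by Lemma 3.3. Set $v_k=ZS_t$ and $e_k=0$.
2. For $i\le h$, set $y_{k,i}=Z\big(A_t^\top\xi_i+\sqrt{\nu_t+1+z_k^2}\,\zeta_i\big)$ with fresh standard Gaussian vectors $\xi_i,\zeta_i$.
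3. If these two steps took $W$ operations, set $\mathrm{due}_k=t+\lceil W/B\rceil$.

---

### 3.1 Comparison with the CASPR and Shampoo Approximations

Let $n$ be even, and let the gradients cycle through the unit matrices $e_ie_j^\top$ with $i+j$ even. After each cycle both axes statistics are multiples of the identity, and so are the CASPR and Shampoo preconditioners. Yet $H_t$ has a kernel of dimension $d/2$. For $u$ in that kernel, (1) with the best $\eta$ is $O(\|u\|(dT)^{1/4})$. The bounds for CASPR and Shampoo grow as $\sqrt T$.

No other choice of small statistics gives a two-sided approximation either.

**Theorem 3.7** (memory lower bound). *Let $\alpha\ge1$. Suppose that for every stream of $O(\alpha^2d)$ unit vectors from $\mathcal G$, an algorithm's final state and random coins determine, with probability at least $1/2$, a matrix $X$ with*

$$\alpha^{-1}(H_T+I)^{-1/2}\preceq X\preceq(H_T+I)^{-1/2}.$$

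*For $m\times n$ matrices of rank at most $r$, the state has at least $\lfloor n/r\rfloor\lfloor rm/2\rfloor^2-1$ bits. For $s$-sparse vectors it has at least $\lfloor d/s\rfloor\lfloor s/2\rfloor^2-1$ bits.*

The proof is in Appendix A.3. Both bounds are of order $sd$ when the size $s$ of the class is at least two. For square layers this is $\Omega(rd^{3/2})$ bits, whereas CASPR stores $O(d)$ numbers.

## 4 Convergence Guarantees

In round $t$ the learner plays $w_t\in\mathbb R^d$ and receives a subgradient $g_t$ of a convex loss $f_t$ at $w_t$. The loss and the subgradient may depend on $w_1,\dots,w_t$. They have no other access to the learner's random coins.

**Theorem 4.1** (regret of STAIR). *Suppose every $g_t$ has norm at most $G$ and belongs to a class of size $s$ and cost $c$. Given $T,G,\eta,\epsilon,\delta$, Algorithm 1 satisfies, with probability $1-\delta$,*

$$\sum_{t=1}^T\big(f_t(w_t)-f_t(u)\big)\le(1+\epsilon)\,\mathcal B_T(u)\qquad\text{for all }u\in\mathbb R^d.$$

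*On the same event it uses $\tilde O(sd)$ memory and $O^*(cdT)$ operations in total.*

The proof is in Appendix A.2.

To compare with CASPR, take $\eta=\|u\|/\sqrt2$. Then $\mathcal B_T(u)\le\sqrt2\|u\|\Phi_T+G\|u\|/\sqrt2$. Lemma 3.3 of Duvvuri et al. (2024) gives $\Phi_T\le\sqrt r\operatorname{tr}\big((X_T^{caspr})^{-1}\big)$ for the CASPR preconditioner of the same gradients. So Theorem 4.1 implies their regret bound, up to the factor $1+\epsilon$ and a term independent of $T$. It also replaces their maximum distance between the iterates and $u$ by $\|u\|$.

A minibatch gradient usually has full rank even when its summands have rank one. In smooth stochastic problems it suffices to store the summands.

**Corollary 4.2** (minibatches). *Let $f$ be convex with $\beta$-Lipschitz gradient and minimizer $u$. In step $t$, let $g_{t,1},\dots,g_{t,b}\in\mathcal G$ be independent unbiased estimates of $\nabla f(w_t)$ with norm at most $G$. Put*

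$$F_T=b^{-2}\sum_{t,i}g_{t,i}g_{t,i}^\top,\qquad \sigma=\max\{G/\sqrt b,\,2\eta\beta\}.$$

*A variant of STAIR has an average iterate $\bar w$ with*

$$\mathbb Ef(\bar w)-f(u)\le\frac{2(1+\epsilon)}T\,\mathbb E\Big[\frac{u^\top(F_T+\sigma^2I)^{1/2}u}{2\eta}+\eta\operatorname{tr}F_T^{1/2}\Big]+2\delta G\Big(\|u\|+\frac{2\eta GT}\sigma\Big).$$

*It uses $\tilde O(sd)$ memory and $O^*\big(c(d+b)(1+\sqrt{T/d})\big)$ amortized time per step. In the hidden factors, $T$ is replaced by $bT$.*

The last term is negligible for an inverse polynomial $\delta$. The corollary covers multiclass logistic regression with bounded features, when a minimizer exists. The batch size enters the memory only through logarithms.

## 5 Conclusions and Future Work

For low-rank or sparse gradients, the regret bound of full-matrix Adagrad does not require quadratic resources. Storing about $d$ gradients and making $d^{o(1)}$ passes over them per round is enough at polynomial horizons.

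These results are asymptotic, and we report no experiments. The time saving for low-rank gradients depends on fast matrix multiplication, while the memory saving and the sparse case do not. We have not analyzed rounding errors or constrained domains. Our memory lower bound concerns the preconditioner, and we do not prove one for the regret bound alone.

# A Appendix

## A.1 Proofs for the Preconditioner

### A.1.1 Standard facts

**(F1) Row sampling** (a consequence of the matrix Bernstein inequality; Tropp, 2012). Let $H=\sum_ia_ia_i^\top$, $\lambda>0$ and $\gamma\in(0,1/2]$. Suppose $u_i\ge a_i^\top(H+\lambda I)^{-1}a_i$. Keep $a_i/\sqrt{\pi_i}$ independently with probability $\pi_i=\min\{1,C\gamma^{-2}u_i\log(2d/\delta)\}$, where $C$ is a large absolute constant. With probability $1-\delta$, the number of rows kept is $O(\gamma^{-2}(1+\sum_iu_i)\log(2d/\delta))$, and the sum $H'$ of their outer products satisfies

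$$-\gamma(H+\lambda I)\preceq H'-H\preceq\gamma(H+\lambda I).$$

**(F2) Gaussian probes.** Let $y_1,\dots,y_h\sim\mathcal N(0,\Sigma)$ be independent of each other and of $a$. Then $h^{-1}\sum_i\langle y_i,a\rangle^2$ lies between $\frac12a^\top\Sigma a$ and $\frac32a^\top\Sigma a$ with probability at least $1-2e^{-h/32}$.

To generate probes, let $M=A^\top A+\lambda I$ and $\frac12M^{-1}\preceq Z\preceq\frac32M^{-1}$. For independent standard Gaussian vectors $\xi,\zeta$, the vector $Z(A^\top\xi+\sqrt\lambda\zeta)$ has covariance $ZMZ$. This lies between $\frac14M^{-1}$ and $\frac94M^{-1}$.

**(F3) Chebyshev iteration.** For $0<a<b$ and $\theta\le1/2$ there is a polynomial $\varphi$ of degree $O(\sqrt{b/a}\log(1/\theta))$ with $|1-x\varphi(x)|\le\theta$ on $[a,b]$. It can be applied by a three-term recurrence.

All randomized subroutines use fresh coins, and there are $\mathrm{poly}(D)$ calls. We give each call failure probability $\delta/\mathrm{poly}(D)$ conditional on the past, and take a union bound.

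### A.1.2 The resolvent solver

**Proof of Lemma 3.3.** Replacing $D$ by a fixed power, assume it bounds $N$, $1/\theta$ and $\operatorname{tr}H/\sigma^2$. Put

$$\Phi=\operatorname{tr}H^{1/2},\qquad q=\exp\sqrt{\log D\log\log D},\qquad \sigma_k=q^k\sigma.$$

Let $L\ge1$ be minimal with $\sigma_L^2\ge\operatorname{tr}H$. Then $L\le1+\log D/(2\log q)$.

For $k=L,\dots,0$ we construct a reweighted subset $A_k$ of the rows of $A$. With $H_k=A_k^\top A_k$ and $M_k=H_k+\sigma_k^2I$, it will satisfy

$$\tfrac12(H+\sigma_k^2I)\preceq M_k\preceq\tfrac32(H+\sigma_k^2I). \tag{3}$$

For $k\ge1$ we also construct a symmetric $P_k$ with

$$\tfrac12M_k^{-1}\preceq P_k\preceq\tfrac32M_k^{-1}. \tag{4}$$

Take $A_L$ empty and $P_L=\sigma_L^{-2}I$. Take $A_0=A$.

*Sampling.* Let $0<k<L$. By (F2), $O(\log D)$ probes built from $P_{k+1}$ and $A_{k+1}$ estimate every $a_i^\top(H+\sigma_{k+1}^2I)^{-1}a_i$ within a constant factor. Multiplying the estimates by $O(q^2)$ gives valid $u_i$ for the ridge $\sigma_k^2$. Since $x/(x+\sigma_{k+1}^2)\le\sqrt x/(2\sigma_{k+1})$,

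$$\textstyle\sum_iu_i=O(q^2\Phi/\sigma_{k+1})=O(q\Phi/\sigma_k).$$

Minimality of $L$ gives $\sigma_k<\sqrt{\operatorname{tr}H}\le\Phi$. So (F1) with $\gamma=1/2$ yields (3), and $A_k$ has at most

$$j_k=O(q\log D)\cdot\Phi/\sigma_k \tag{5}$$

rows. It also has at most $N$ rows.

*The operators.* Let $k<L$. By (3), $M_{k+1}/(3q^2)\preceq M_k\preceq3M_{k+1}$. By (4), the eigenvalues of $P_{k+1}M_k$ therefore lie in $[1/(6q^2),9/2]$. Take $\varphi$ from (F3) on this interval, with error $\theta_0=1/(8D^2)$, and set

$$Z_k=\varphi(P_{k+1}M_k)P_{k+1}.$$

With $Y=M_k^{1/2}P_{k+1}M_k^{1/2}$ we have $M_k^{1/2}Z_kM_k^{1/2}=Y\varphi(Y)$. Hence $Z_k$ is symmetric and lies between $(1\pm\theta_0)M_k^{-1}$. The output is $Z=Z_0$.

For $0<k<L$ define

$$P_k=\sigma_k^{-2}I-\sigma_k^{-4}H_k+\sigma_k^{-4}H_kZ_kH_k. \tag{6}$$

If $Z_k$ is replaced by $M_k^{-1}$, the right side equals $M_k^{-1}$. By (3), $\|H_k\|\le2D\sigma_k^2$. Since $H_k$ commutes with $M_k$,

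$$\pm(P_k-M_k^{-1})\preceq\theta_0\sigma_k^{-4}H_kM_k^{-1}H_k\preceq4D^2\theta_0M_k^{-1}=\tfrac12M_k^{-1}.$$

This proves (4).

*Cost.* In (6), $Z_k$ is applied only to vectors of the form $A_k^\top y$. For $0<k<L$ let $C_k$ be the cost of such an application, given $y$. Put $C_L=0$.

Every vector in the recurrence for $Z_k$ has the form $A_k^\top y+A_{k+1}^\top y'$, and we store only the coefficients $y,y'$. By property 1 of Definition 3.1, a product with $M_k$ costs $O(cj_k)$. A product with $P_{k+1}$ costs $O(cj_k)+C_{k+1}$. Thus

$$C_k\le O(q\log D)\,(cj_k+C_{k+1}).$$

Unrolling this and using (5),

$$C_1\le\sum_{k=1}^{L-1}O(q\log D)^k\,cj_k\le q\cdot O(\log D)^{L+1}\cdot c\,\Phi/\sigma.$$

At level $0$ we use dense vectors and property 2. Applying $Z$ then costs $O(q\log D)(c(N+d)+C_1)$. Our choice of $q$ gives $q^2\,O(\log D)^{L+2}=\exp O(\sqrt{\log D\log\log D})$, as required.

Building a level takes $O(\log D)$ applications of $P_{k+1}$ to dense vectors and as many products with $A$. It therefore obeys the same bound. Each of the $L$ levels stores at most $N$ rows and $O(1)$ working vectors, which gives the memory bound. $\square$

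### A.1.3 The monotone summary

**Proof of Lemma 3.4.** Choose $\gamma=\Theta(\epsilon/\log(2T))$ so that $\rho=(1+\gamma)/(1-\gamma)$ satisfies $\rho^{\log_2T}\le1+\epsilon$. Let $K=\Theta(\gamma^{-2}d\log D)$ be a large enough integer, and put $\lambda=\sigma^2K/T$.

Incoming gradients fill a buffer. A buffer of $K$ gradients becomes a node of height $0$. Two nodes of equal height are merged at once into a node of the next height. A node $v$ stores at most $K$ rows, whose outer products sum to $B_v$, and a scalar $\nu_v$. At height $0$ we take $\nu_v=0$. Write $\hat H_v=B_v+\nu_vI$. Define $M_t$ as the sum of $\sigma^2I$, the outer products in the buffer, and all current $\hat H_v$.

To merge $v$ and $v'$ into $w$, let $B=B_v+B_{v'}$. Estimate the scores $a_i^\top(B+\lambda I)^{-1}a_i$ within a constant factor by (F2). The scores sum to at most $d$. So (F1) gives at most $K$ rows, whose outer products sum to some $B'$ with $\pm(B'-B)\preceq\gamma(B+\lambda I)$. Set

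$$B_w=\frac{B'}{1-\gamma},\qquad \nu_w=\nu_v+\nu_{v'}+\frac{\gamma\lambda}{1-\gamma}.$$

Then

$$\hat H_v+\hat H_{v'}\preceq\hat H_w\preceq\rho(\hat H_v+\hat H_{v'})+(\rho-1)\lambda I. \tag{7}$$

The input of a merge is fixed before its coins are drawn, so (7) holds for adaptive streams.

The left inequality in (7) gives the left inequality in (2). Now let $v$ have height $\ell$, and let $H_v$ be the exact statistic of its $2^\ell K$ gradients. Induction with the right inequality in (7) gives

$$\hat H_v+2^\ell\lambda I\preceq\rho^\ell(H_v+2^\ell\lambda I). \tag{8}$$

Over the current nodes, $\sum2^\ell\lambda\le T\lambda/K=\sigma^2$. Summing (8) proves the right inequality in (2). There are $O(\log(2T))$ nodes, so the summary has $\tilde O(d)$ rows.

It remains to bound the cost of the probes. At most $T/(2^\ell K)$ merges produce a node of height $\ell$. In such a merge, (8) and $KG^2=\lambda\kappa$ give $\operatorname{tr}B\le2^{\ell+1}\lambda(\kappa+d)$. Hence

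$$\operatorname{tr}B^{1/2}/\sqrt\lambda\le\sqrt{2^{\ell+1}d(\kappa+d)}.$$

By Lemma 3.3 and $K\ge d$, all merges together cost

$$\sum_{\ell\ge1}\frac T{2^\ell K}\,O^*\Big(c\big(K+\sqrt{2^\ell d(\kappa+d)}\big)\Big)=O^*\big(cT(1+\sqrt{\kappa/d})\big).$$

If $\kappa>d^3$, we instead compute each probe exactly by at most $d$ conjugate gradient steps. This costs $\tilde O(cKd)$ per merge and $\tilde O(cdT)$ in total. $\square$

### A.1.4 From resolvents to the inverse root

**Proof of Lemma 3.5.** We have $x^{-1/2}=\frac2\pi\int_0^\infty(x+z^2)^{-1}dz$. The sum is a right-endpoint rule for a decreasing integrand, which gives the upper bound.

Also $\alpha_k\ge\frac2\pi(z_{k+1}-z_k)/(1+\epsilon)$ for all $k\ge1$. So the sum is at least

$$\frac1{1+\epsilon}\cdot\frac2\pi\int_{z_1}^{z_{J+1}}\frac{dz}{x+z^2}\ge\frac{x^{-1/2}-\epsilon/x-1/z_{J+1}}{1+\epsilon}\ge\frac{1-2\epsilon}{1+\epsilon}\,x^{-1/2}.$$

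The last fraction is at least $1-3\epsilon$. $\square$

**Proof of Theorem 3.6.** Rescale so that $\sigma=1$. By (2),

$$H_t+I\preceq M_t\preceq(1+\epsilon)(H_t+I).$$

Use Lemma 3.5 with $Q=2(1+\kappa)$. Let $X_t=\sum_k\alpha_kZ_k$, where $Z_k$ approximates $(M_t+z_k^2I)^{-1}$ by Lemma 3.3 with $\theta=\epsilon$. Operator monotonicity of the square root places $X_t$ between $(1\pm O(\epsilon))(H_t+I)^{-1/2}$. The cost follows from

$$\operatorname{tr}(A_t^\top A_t)^{1/2}\le\operatorname{tr}M_t^{1/2}\le\sqrt2(\Phi_t+d). \tag{9}$$

Finally, divide $\epsilon$ by an absolute constant. $\square$

## A.2 Regret Bound Analysis of STAIR

**Proof of Theorem 4.1.** Rescale so that $G=\sigma=1$, and write $\Phi=\Phi_T$. By (2), the spectrum of $M_t$ lies in $[1,4T]$. Put

$$R_{k,t}=(M_t+z_k^2I)^{-1},\qquad \sigma_k=\sqrt{1+z_k^2}.$$

Then $R_{k,t}\preceq R_{k,t-1}\preceq I$ and $\alpha_k\le\sigma_k$.

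*Parameters.* Run the solver with $\theta=\epsilon^2/(8T^2)$, and take $h=\Theta(\log D)$ large enough. By Lemma 3.3 and (9), we can fix in advance a number $\Gamma=O^*(1)$ such that every successful refresh of level $k$ takes

$$W\le\Gamma c\,(d+\Phi/\sigma_k) \tag{10}$$

operations. Set $\chi=8J\log(4T)/\epsilon$ and $B=\chi\Gamma cd$. The algorithm does not need to know $\Phi$.

An *epoch* of level $k$ is the set of rounds $(p,p']$ between a refresh at time $p$ and the next refresh, or the end of the run. For $t$ in the epoch, put $\ell_t=g_t^\top R_{k,p}g_t$. Let $\Lambda=\sum_{t\in(p,p']}\ell_t$.

*Step 1: the probes are accurate.* We claim that each increment of $e_k$ lies in $[\ell_t,27\ell_t]$. If $g_t$ were independent of the probes, this would be (F2).

Fix an epoch, and give every other random step its own independent coins. Consider a modified run in which the test $e_k\ge1$ is disabled for this epoch. The operation count $W$ does not depend on the values of the epoch's Gaussian vectors $\xi_i,\zeta_i$. So in the modified run these vectors influence no iterate, and the gradients are independent of them. Hence (F2) applies to every round of the modified epoch.

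The two runs have the same gradients up to and including the last round of the true epoch. The claim follows by a union bound over levels, epochs and rounds.

*Step 2: few epochs end early.* Before the last round of an epoch we have $e_k<1$, and the last $\ell_t$ is at most $1$. So $\Lambda\le2$. If the epoch ends because $e_k\ge1$, then $\Lambda\ge1/27$.

By (2) and the inequality $\det(I+Y)\ge1+\operatorname{tr}Y$ for $Y\succeq0$,

$$\log\det R_{k,p'}^{-1}-\log\det R_{k,p}^{-1}\ge\log(1+\Lambda)\ge\Lambda/2.$$

Summing over the epochs of level $k$ gives

$$\textstyle\sum\Lambda\le2d\log(4T). \tag{11}$$

In particular, at most $54d\log(4T)$ epochs of a level end because $e_k\ge1$.

*Step 3: time and memory.* An epoch that reaches its due time has length $\lceil W/B\rceil$. The refreshes that open such epochs cost at most $BT$ per level.

By Step 2, the number of other epochs of a level is at most $\min\{T,\,54d\log(4T)+1\}$. By (10) and $\Phi\le T$, the refresh opening each of them costs at most $\Gamma c(d+T)$. Their total is $O(\Gamma cdT\log(4T))$.

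The summary and lines 3–5 cost $O^*(cd)$ amortized operations per round. The total time is therefore $O^*(cdT)$. Besides the summary and the solver's workspace, we store $O(Jh)$ dense vectors. The memory is $\tilde O(sd)$.

*Step 4: the cost of staleness.* For an epoch of level $k$, let $\Delta=S_{p'}-S_p$. Since $R_{k,p'}\preceq R_{k,p}$,

$$\tfrac12S_{p'}^\top R_{k,p'}S_{p'}-\tfrac12S_p^\top R_{k,p}S_p\le\langle\Delta,R_{k,p}S_p\rangle+\tfrac12\Delta^\top R_{k,p}\Delta. \tag{12}$$

If the epoch is the single round $t$, the last term is $\frac12g_t^\top R_{k,t-1}g_t$.

If the epoch is longer, then $W>B\ge2\Gamma cd$. By (10), this forces $\Phi/\sigma_k>d$, and so $W\le2\Gamma c\Phi/\sigma_k$. The length of the epoch is then at most

$$\frac{2W}B\le\frac{4\Phi}{\chi d\sigma_k}.$$

By Cauchy–Schwarz, $\Delta^\top R_{k,p}\Delta$ is at most this length times $\Lambda$. Using (11) and $\alpha_k\le\sigma_k$,

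$$\sum_k\alpha_k\sum_{\text{epochs of length}\ge2}\Delta^\top R_{k,p}\Delta\le\sum_k\frac{\alpha_k}{\sigma_k}\cdot\frac{8\Phi\log(4T)}\chi\le\epsilon\Phi. \tag{13}$$

*Step 5: solver error.* The algorithm uses $v_k$ in place of $R_{k,p}S_p$, and $\|v_k-R_{k,p}S_p\|\le\theta T$. Moreover,

$$\textstyle\sum_k\alpha_k\le z_J\le4\sqrt T/\epsilon,\qquad \sum_t\|g_t\|\le\sqrt{T\operatorname{tr}H_T}\le\sqrt T\,\Phi.$$

So this substitution changes the weighted sum of the linear terms in (12) by at most $4\theta T^2\Phi/\epsilon=\epsilon\Phi/2$.

*Step 6: regret.* Let $X=\sum_k\alpha_kR_{k,T}$. Multiply (12) by $\eta\alpha_k$ and sum over all epochs and levels. Lemma 3.5 gives $\sum_k\alpha_kR_{k,t-1}\preceq M_{t-1}^{-1/2}$. With (13) and Step 5 we obtain

$$\sum_t\langle g_t,w_t\rangle\le-\frac\eta2S_T^\top XS_T+\frac\eta2\sum_tg_t^\top M_{t-1}^{-1/2}g_t+\epsilon\eta\Phi.$$

Since $-\langle S_T,u\rangle\le\frac\eta2S_T^\top XS_T+\frac1{2\eta}u^\top X^{-1}u$,

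$$\sum_t\langle g_t,w_t-u\rangle\le\frac{u^\top X^{-1}u}{2\eta}+\frac\eta2\sum_tg_t^\top M_{t-1}^{-1/2}g_t+\epsilon\eta\Phi. \tag{14}$$

By Lemma 3.5 and (2),

$$X^{-1}\preceq(1-3\epsilon)^{-1}(1+\epsilon)^{1/2}(H_T+I)^{1/2}.$$

The middle term of (14) is bounded as in Duchi et al. (2011). We have $M_{t-1}\succeq H_{t-1}+I\succeq H_t$. For $\mu>0$, concavity of $\operatorname{tr}(\cdot)^{1/2}$ gives

$$g_t^\top(M_{t-1}+\mu I)^{-1/2}g_t\le g_t^\top(H_t+\mu I)^{-1/2}g_t\le2\operatorname{tr}(H_t+\mu I)^{1/2}-2\operatorname{tr}(H_{t-1}+\mu I)^{1/2}.$$

Summing over $t$ and letting $\mu\to0$ bounds the middle term by $\eta\Phi$.

Thus (14) is at most $(1+O(\epsilon))\mathcal B_T(u)$, and by convexity so is the regret. Running the algorithm with $\epsilon$ divided by an absolute constant completes the proof. $\square$

**Proof of Corollary 4.2.** Divide $f$ and its gradient estimates by $\sigma$. Then $\sigma=1$, $G\le\sqrt b$ and $2\eta\beta\le1$.

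Let $g_t=b^{-1}\sum_ig_{t,i}$ and $S_t=\sum_{i\le t}g_i$. Insert the $b$ rows $g_{t,i}/b$ into the summary, so that (2) holds with $F_t$ in place of $H_t$ and $F_t-F_{t-1}$ in place of $g_tg_t^\top$. Refresh every level after every step. If a subroutine exceeds its time or memory bound, or a proposed iterate has norm above $2\eta GT$, play $0$ from then on. Neither happens when all subroutines succeed.

In Lemma 3.4 we have $\kappa=bT(G/b)^2\le T$. Also $\Phi:=\operatorname{tr}F_T^{1/2}\le\sqrt{dT}$. Lemmas 3.3 and 3.4 give the stated costs.

All epochs have length one, so (13) is not needed. In Step 5, use $\|S_t\|\le\sqrt b\,T$ and $\sum_t\|g_t\|\le\sqrt{bT}\,\Phi$, and divide $\theta$ by $b$. Then (14) holds on the success event. There $M_{t-1}^{-1/2}\preceq Y_t:=(F_{t-1}+I)^{-1/2}$. After adjusting $\epsilon$, we get

$$\sum_t\langle g_t,w_t-u\rangle\le(1+\epsilon)\frac{u^\top(F_T+I)^{1/2}u}{2\eta}+\frac\eta2\sum_tg_t^\top Y_tg_t+\epsilon\eta\Phi. \tag{15}$$

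On the failure event the left side is at most $TG(\|u\|+2\eta GT)$, and the right side is still nonnegative.

The matrix $Y_t\preceq I$ is determined before step $t$. Conditioning on the past, independence and smoothness give

$$\mathbb E_t[g_t^\top Y_tg_t]\le\mathbb E_t\operatorname{tr}\big(Y_t(F_t-F_{t-1})\big)+\|\nabla f(w_t)\|^2,\qquad \|\nabla f(w_t)\|^2\le2\beta\big(f(w_t)-f(u)\big).$$

Since $F_t-F_{t-1}\preceq I$, the concavity argument of Step 6 gives $\sum_t\operatorname{tr}(Y_t(F_t-F_{t-1}))\le2\Phi$.

Let $E=\mathbb E\sum_t(f(w_t)-f(u))$. By convexity and unbiasedness, $E$ is at most the expected left side of (15). Therefore

$$E\le(1+\epsilon)\,\mathbb E\Big[\frac{u^\top(F_T+I)^{1/2}u}{2\eta}+\eta\Phi\Big]+\eta\beta E+\delta TG(\|u\|+2\eta GT).$$

Use $\eta\beta\le1/2$, divide by $T$, apply Jensen's inequality, and undo the scaling. $\square$

## A.3 Memory Lower Bound

**Proof of Theorem 3.7.** Choose $N$ disjoint blocks of $2k$ coordinates, such that every vector supported on one block belongs to $\mathcal G$. For rank $r$, take each block inside a group of $r$ columns, so that $N=\lfloor n/r\rfloor$ and $k=\lfloor rm/2\rfloor$. For sparse vectors take $N=\lfloor d/s\rfloor$ and $k=\lfloor s/2\rfloor$. We may assume $k\ge1$.

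Let $\mathcal C$ be a maximal $1/2$-separated subset of the operator-norm unit ball of $\mathbb R^{k\times k}$. The balls of radius $1/2$ around its points cover the unit ball, so $|\mathcal C|\ge2^{k^2}$ by volume.

An instance picks one $C\in\mathcal C$ for each block. For every block, its stream lists an orthonormal basis of $\{(v,Cv):v\in\mathbb R^k\}$, repeated $\rho=\lfloor256\alpha^2\rfloor+1$ times. The stream has length $O(\alpha^2d)$. Its statistic is $H=\rho P$ for an orthogonal projection $P$.

Suppose one matrix $X$ is valid for two different instances, with statistics $H=\rho P$ and $H'=\rho P'$. Then $\alpha^{-1}(H+I)^{-1/2}\preceq(H'+I)^{-1/2}$, and so

$$(H'+I)^{1/2}\preceq\alpha(H+I)^{1/2}. \tag{16}$$

In some block the instances use $C\ne C'$. Choose unit vectors $y,v$ with $y^\top(C'-C)v\ge1/2$. In that block put $x=(-C^\top y,y)$ and $x'=(v,C'v)$. Then $Px=0$, $P'x'=x'$ and $\langle x,x'\rangle\ge1/2$. Both vectors have norm at most $\sqrt2$, so $\|P'x\|\ge\|x\|/4$. Evaluating (16) at $x$ gives $\sqrt\rho/16\le\alpha$, which contradicts the choice of $\rho$.

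So each $X$ is valid for at most one instance. For any fixed coins, a state of $M$ bits succeeds on at most $2^M$ of the $|\mathcal C|^N$ instances. Averaging over the coins gives $2^M\ge\frac12|\mathcal C|^N$, and therefore $M\ge Nk^2-1$. $\square$
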